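# Differentiable Quantum Programming with Optimal Variance for Every Gate Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a quantum program requires gradient estimates, and their variance determines the cost of training. Fang, Ying and Wu showed how to differentiate quantum programs with unbounded loops. They regard the chain rule as unavailable because of no-cloning, so they differentiate one occurrence of one parameter per run. The second moment of their estimator is at least quadratic in the number of occurrences.

We determine the optimal variance of gradient estimation, up to universal constants, for every set of parameterized gates, measurements and channels, every number of parameters, and every bound on the expected number of calls. The answer is a convex program involving only single gates. A code transformation with one persistent ancilla qubit attains it. It combines a score-function rule with a quantum form of complex-step differentiation. At high accuracy, the matching lower bound also covers biased estimators that adapt classically between runs.

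As a consequence, gates fall into exactly three types. With $k$ parameters used $T$ times each, the optimal variance per coordinate is $\Theta(T)$, $\Theta(kT)$ or $\Theta(kT^2)$. For weakly measured amplitude amplification, a gradient step costs a constant number of searches, however small the success probability.

## 1 Introduction

Classical automatic differentiation (AD) is efficient because of the chain rule. Forward mode obtains a partial derivative in one pass, however often the parameter is used. Reverse mode obtains all partial derivatives in one pass. A quantum program returns only samples, so the corresponding measure of efficiency is the variance of a gradient estimate obtained from one run.

Quantum AD began with shift rules for circuits [18] and was extended to bounded loops by Zhu et al. [22]. Fang, Ying and Wu [7] treated unbounded loops. They list the chain rule as unusable for quantum programs. Instead they select the $i$-th use of the parameter with probability $\mu(i)$, differentiate only that use, and reweight. If the program uses the parameter $N$ times and outputs $\pm1$, their estimator has second moment

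$$4\sum_{i\ge1}\frac{\Pr(N\ge i)}{\mu(i)}\ \ge\ 4\Big(\sum_{i\ge1}\sqrt{\Pr(N\ge i)}\Big)^2\ \ge\ 4(\mathbb EN)^2 .\tag{1.1}$$

Each further parameter needs separate runs. For a probabilistic program, the score-function estimator [11] has variance of order $\mathbb EN$ and handles all parameters together. We ask how much of this gap quantum mechanics forces.

**Loops that train a measurement.** The leading application in [7] is a Grover loop in which each iteration weakly measures whether the target has been found [2, 6]. The trained parameter is the strength of that measurement. Such a parameter turns out to be quadratically cheaper to differentiate than a parameter of a unitary gate. The question therefore has to be answered gate by gate.

**Contributions.**

- A quantity $K$, defined by a convex program on single gates, such that the optimal worst-case variance of a gradient estimate is $\Theta(K^2)$. The constants do not depend on the gates, their dimensions, the number of parameters or the running time. (Sects. 4 and 5)
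- A code transformation for programs with unbounded loops that attains $O(K^2)$ with one persistent ancilla qubit (Theorem 4.3). It propagates a derivative through many calls within one run. (Sect. 4)
- A matching lower bound (Theorem 5.1), which is the main technical result. It shows that the two rules of our transformation suffice for every gate set. (Sect. 5)
- A classification of gates according to whether they admit reverse mode, only forward mode, or neither (Theorem 5.3). (Sect. 5)
- Applications to amplitude amplification and to dephased rotations. (Sect. 6)

**Related Work.** Differentiation rules are known for unitary gates [18, 22, 7] and for some noise channels [16]. Abbas et al. [1] showed that single copies of an unknown input do not permit backpropagation scaling for Pauli rotations, although parameterized Markov chains do permit it. Coyle et al. [4] proved a Cramér–Rao bound for directional gradients in a shot-noise oracle model. Bowles et al. [3] obtain cheap gradients from commutation relations between the circuit and the observable, whereas our schemes must work for every observable. We know of no earlier matching bounds for general gate sets.

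Several ingredients are borrowed. Differentiation by Cauchy's formula is due to Lyness and Moler [14]. Placing a linear map in an off-diagonal block of a channel is Paulsen's technique [17]. Our random choice of a window adapts the importance sampling of [7].

The conditions in Theorem 5.3 come from quantum metrology. Type I means finite right-logarithmic-derivative Fisher information [12], which is closely related to classical simulation of channels [15, 5]. The Kraus-span condition separates standard from Heisenberg scaling [8, 5, 21], and our test for type III uses the error-correction idea of [21]. Those works estimate an unknown parameter of a gate. Here the parameter is known and the surrounding program is not. The last step of our lower bound is a Fisher-information argument in the manner of [10, 9].

## 2 Challenges and Key Ideas

Table 1 summarizes the answer for $k$ copies of one gate, each with its own parameter and each called about $T$ times.

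| Type | Examples | Optimal variance per coordinate | Usable chain rule |
|---|---|---|---|
| I | coin flip, dephased rotation | $\Theta(T)$ | reverse mode |
| II | weak measurement, pure-state preparation | $\Theta(kT)$ | forward mode only |
| III | nontrivial unitary gate | $\Theta(kT^2)$ | neither |

*Table 1. The three types of parameterized gates.*

### 2.1 Carrying a Derivative along an Execution Path

Let $\Phi$ be a gate and $D$ its derivative. Forward mode replaces each $\Phi$ by $\Phi+zD$ and extracts the coefficient of $z$. The map $\Phi+zD$ is generally not a quantum operation.

*Our solution.* After division by its diamond norm, any linear map is the off-diagonal block of a channel with one control qubit. Composing such channels composes their blocks, and no state is copied. We let $z$ range over a circle of radius $t$ and extract the linear coefficient by Cauchy's formula. Over $T$ calls the estimator has size at most $\max_{|z|=t}\|\Phi+zD\|_\diamond^T/t$. For a unitary gate the norm is $1+\Theta(t)$, which gives size $T$. For a weak measurement it is $1+O(t^2)$, which gives size $\sqrt T$.

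### 2.2 Differentiating Many Parameters in One Run

The rule above disturbs the program, and disturbances caused by different parameters accumulate.

*Our solution.* Part of a derivative can often be obtained by measuring the system that the gate discards. This causes no disturbance, so it can be done for all gates at once. We split each derivative into such a part and a remainder. The costs of the first parts add in $\ell_2$, and those of the remainders add in $\ell_1$.

### 2.3 Excluding All Other Schemes

A general scheme may entangle all calls through a large quantum memory, so it need not split derivatives gate by gate.

*Our solution.* A dual solution of the convex program gives, for each gate, an experiment that is sensitive to the parameter but almost uncorrelated with the discarded system. No scheme can steer the outcome of this experiment without being detected. We chain the $k$ experiments with their detectors, as in the Jordan–Wigner construction. One run then carries only a bounded total amount of information about all $k$ of them.

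## 3 Parameterized Programs and Differentiation Schemes

### 3.1 Gates

For $j=1,\dots,k$, *gate $j$* is a channel

$$\Phi_j(\theta_j)(\rho)=\operatorname{tr}_{E_j}\big[V_j(\theta_j)\rho V_j(\theta_j)^\dagger\big],$$

where $V_j(\theta_j):A_j\to B_j\otimes E_j$ is an isometry between finite-dimensional spaces and is continuously differentiable in $\theta_j$. This covers the unitaries $e^{-i\theta\sigma}$ of [7] on finite-dimensional registers, measurements with the outcome stored in $B_j$, and loop-free fragments built from them. Gates that share a parameter are treated as one gate with a measured selector register.

We fix a working point $\boldsymbol\theta$. There, $V_j,\Phi_j$ denote the values and $V_j',D_j$ the derivatives. Note that $\operatorname{tr}D_j(\rho)=0$ for all $\rho$. Identity tensor factors are usually omitted.

We use three standard facts.

- **(F1)** For any linear map $\Psi$, the diamond norm $\|\Psi\|_\diamond$ is the maximum of $|\operatorname{tr}[U(\mathrm{id}_R\otimes\Psi)(|\psi_0\rangle\langle\psi_1|)]|$ over unit vectors $\psi_0,\psi_1$ and unitaries $U$, where $R$ is a copy of the input space. If $\Psi$ preserves Hermiticity, one can take $\psi_0=\psi_1$ and $U=U^\dagger$ [20, Sect. 3.3].
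- **(F2)** The map $\rho\mapsto\operatorname{tr}_E(W_0\rho W_1^\dagger)$ has diamond norm at most $\|W_0\|\|W_1\|$. Every map of diamond norm at most $1$ has this form with contractions $W_0,W_1$ [17, Ch. 8]. Padding them into two orthogonal extra sectors of $E$ makes both isometries.
- **(F3)** If $\Omega$ purifies $\rho=\sum_xp_x\rho_x$, then some POVM $\{M_x\}$ on the purifying system $E$ satisfies $p_x\rho_x=\operatorname{tr}_E(M_x|\Omega\rangle\langle\Omega|)$ [13].

### 3.2 Programs and Expectation Functions

A *program* has a separable state space $\mathcal H$, which includes the program counter, and an initial state $\rho_0$. It repeatedly applies a parameter-free instrument with finitely many outcomes. Each outcome either halts with an output $y\in[-1,1]$ or calls some gate $j$. In a call, the gate acts on a register $A_j$, and a parameter-free channel then returns the state to $\mathcal H$.

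A *path* is a finite sequence of outcomes that ends by halting. The *expectation function* $f(\boldsymbol\theta)$ is the sum over paths of $y$ times the probability of the path. Let $N_j$ be the number of calls to gate $j$.

**Definition 3.1 (Budget).** Let $\mathbf T=(T_1,\dots,T_k)$ be positive integers. A program has *budget* $\mathbf T$ if, at $\boldsymbol\theta$ and from every initial state on $\mathcal H$, it satisfies $\mathbb EN_j\le T_j$ for all $j$. We write $L=\sum_jT_j$.

By compactness, a finite-dimensional while-program whose loops terminate almost surely on all inputs has a finite budget. This is the setting of the variance bound in [7, Theorem 5.2].

For a linear map $\Psi$, define $f_j[\Psi]$ as follows. Take a path and one call to gate $j$ on it, evaluate the contribution of the path with that call replaced by $\Psi$, and sum over all such choices.

**Lemma 3.2 (Differentiability).** *If a program has a finite budget, then $f_j[\Psi]$ converges absolutely, $f$ is differentiable at $\boldsymbol\theta$, and $\partial_jf=f_j[D_j]$.*

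*Proof.* See Appendix A.1. ∎

A termination hypothesis is needed even in finite dimension, although [7, Theorem 3.5] states none. Start in $|0\rangle$ and repeat $e^{-i\theta|+\rangle\langle+|}$ until a basis measurement gives $1$. The halting probability is $0$ at $\theta=0$ and is $1$ for small $\theta\ne0$.

### 3.3 Differentiation Schemes

**Definition 3.3 (Scheme).** A *scheme* knows the gates, $\boldsymbol\theta$ and $\mathbf T$, but not the program. During a run it answers each call by any quantum operation on the call's register and a private quantum memory. When the program halts, the scheme receives $y$ and may measure its memory. An *$m$-run scheme* performs $m$ runs, keeps classical information between them, and outputs $G\in\mathbb R^k$. Its measurements have countably many outcomes. It is *unbiased* if $\mathbb EG=\nabla f$ for every program with budget $\mathbf T$.

Shift rules and the transformation of [7] are schemes in this sense. The definition assumes that local operations can be implemented exactly, so it does not model uncontrolled hardware noise. It also excludes coherent inversion of the program and quantum memory between runs.

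## 4 Automatic Differentiation with a Chain Rule

### 4.1 Two Rules for a Single Gate

*Score rule.* For an operator $h$ on $E$, put

$$S_h(\rho)=\operatorname{tr}_E[hV\rho V^\dagger].$$

If $h$ is Hermitian, we realize $S_h$ by applying $V$, measuring $h$, and using the eigenvalue as a weight. The program still sees exactly $\Phi$.

*Complex-step rule.* For a linear map $C$ with the same input and output spaces as $\Phi$, put

$$\kappa(C)=\inf\Big\{\frac1t:\ \|\Phi+zC\|_\diamond\le1+\frac1T\ \text{ for all complex }|z|\le t\Big\}.\tag{4.1}$$

This is the gauge of a compact, convex, balanced neighbourhood of $0$, so it is a norm. Let $\ell$ be a linear functional on maps, with norm $\|\ell\|$ dual to the diamond norm. For $C\ne0$, choosing the phase of $z$ gives

$$|\ell(\Phi)|+\frac{|\ell(C)|}{\kappa(C)}\le\|\ell\|\Big(1+\frac1T\Big).\tag{4.2}$$

For a state $\xi$, the functional $\tau_\xi(\Psi)=\operatorname{tr}\Psi(\xi)$ has norm $1$. Hence

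$$|\tau_\xi(C)|\le\kappa(C)/T.\tag{4.3}$$

We write $\kappa_j$ for the norm (4.1) built from $\Phi_j$ and $T_j$.

**Definition 4.1 (Differentiation Cost).**

$$K=\min_{h_1,\dots,h_k\ \text{Hermitian}}\ \Big(\sum_jT_j\|h_jV_j\|^2\Big)^{1/2}+\sum_j\kappa_j\big(D_j-S_{h_j}\big).$$

The objective is convex, depends only on the products $h_jV_j$, and is coercive in them. Thus the minimum exists.

### 4.2 Code Transformation for Unbounded Loops

Fix minimizers $h_j$. Put $C_j=D_j-S_{h_j}$, $c_j=\kappa_j(C_j)$ and $c=\sum_jc_j$.

**Definition 4.2 (Code Transformation).** Toss a fair coin, perform the corresponding run below, and output twice its result.

*Score run.* Answer every call to gate $j$ by applying $V_j$ and measuring $h_j$. Coordinate $j$ of the result is $y$ times the sum of the eigenvalues observed at gate $j$.

*Complex-step run.* If $c=0$, the result is $0$. Otherwise:

1. Choose $j$ with probability $c_j/c$. Choose $i\ge0$ with probability $\mu(i)=2^{-\lfloor i/8\rfloor}/16$. Choose a uniform $(T_j+1)$-th root of unity $\omega$. Prepare a control qubit in $|+\rangle$.
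2. Divide the calls into consecutive *windows* $0,1,2,\dots$. A window is complete once it contains $T_j$ calls to gate $j$ or $L$ calls in total.
3. By (F2), choose isometries $W_0,W_1$ such that
$$\frac{\Phi_j+\omega C_j/c_j}{1+1/T_j}=\operatorname{tr}_{E'}(W_0\,\cdot\,W_1^\dagger).$$
In window $i$, answer each call to gate $j$ by applying $|0\rangle\langle0|\otimes W_0+|1\rangle\langle1|\otimes W_1$ and discarding $E'$. Answer all other calls by the original gates. Let $n$ be the number of replaced calls.
4. On halting, measure $\bar\omega|1\rangle\langle0|+\omega|0\rangle\langle1|$ on the control qubit, obtaining $x=\pm1$. If $n=0$, the result is $0$. Otherwise its only nonzero coordinate is coordinate $j$, which equals $c\,(1+1/T_j)^n\,xy/\mu(i)$.

Only the control qubit and classical counters survive from one call to the next. Each replacement acts on the gate's own register, the control qubit and fresh local ancillas.

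**Theorem 4.3 (Correctness and Variance).** *For every program with budget $\mathbf T$, the transformed program makes at most $3L$ calls in expectation, and*

$$\mathbb EG=\nabla f,\qquad \mathbb E\|G\|^2\le4000\,K^2 .$$

*Outline of the proof.* The score run estimates $f_j[S_{h_j}]$, and its weights form a martingale up to a drift controlled by (4.3). The complex-step run estimates $f_j[C_j]$ one window at a time. The probability of reaching a window decays geometrically. Appendix A.2 gives the details. ∎

## 5 Sample Complexity

### 5.1 A Matching Lower Bound

**Theorem 5.1 (Optimality).** *For every gate set, every $\mathbf T$ and every $m$-run scheme, some finite-dimensional program with budget $\mathbf T$ satisfies*

$$\mathbb E\|G-\nabla f\|^2\ge\frac{10^{-4}K^2}{2m+40k^2}.$$

*For unbiased schemes the right side can be replaced by $10^{-4}K^2/m$.*

*Outline of the proof.* The full proof is in Appendix A.3.

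1. A minimax argument gives functionals that are large on the $D_j$ and small on all score maps.
2. Each functional gives an experiment with $T_j$ calls. Averaging over roots of unity cancels almost all of its correlation with the environment.
3. This cancellation yields an observable that detects attempts to steer the experiment.
4. Chaining the experiments gives a family of programs whose Fisher information per run has bounded trace. ∎

The programs in the proof differ only in their final two-outcome measurement. The bound therefore holds even for a transformation that may read and rewrite everything except that measurement.

Averaging independent runs of Definition 4.2 and applying Theorem 5.1 gives the following.

**Corollary 5.2.** *The minimax variance of an unbiased one-run scheme is $\Theta(K^2)$. For $0<\varepsilon\le K/(1000k)$, the least number of runs with which any scheme guarantees $\mathbb E\|G-\nabla f\|^2\le\varepsilon^2$ is $\Theta(K^2/\varepsilon^2)$. All constants are universal.*

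We have not optimized the constants. Weighted Euclidean errors are covered by rescaling the parameters.

### 5.2 The Three Types of Gates

For a gate with $D\ne0$, let $H=iV^\dagger V'$. The *Kraus span* is $\{V^\dagger hV:h=h^\dagger\}$. The gate has

- *type I* if $D=S_h$ for some Hermitian $h$;
- *type II* if it is not of type I and $H$ lies in the Kraus span;
- *type III* otherwise.

**Theorem 5.3 (Trichotomy).** *Take $k$ copies of one gate, each with budget $T$. Then $K^2/k$ is $\Theta(T)$ for type I, $\Theta(kT)$ for type II, and $\Theta(kT^2)$ for type III. The constants depend only on the gate and the working point. Moreover, if $H=V^\dagger h_0V$ with $h_0$ Hermitian, then*

$$\kappa(D)\le\sqrt{2T}\,\|V'+ih_0V\|.\tag{5.1}$$

*Proof.* See Appendix A.4. ∎

In particular, the variance per coordinate can be bounded independently of the number of parameters exactly for gates of type I.

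## 6 Case Studies

### 6.1 Weakly Measured Amplitude Amplification

Consider the single-qubit instance in [7, Sect. 6.1], with success probability $p=\sin^2\gamma\le1/2$. Each iteration applies the rotation $\Gamma$ by $2\gamma$, couples the qubit to a flag in state $|0\rangle$, and measures the flag. We regard coupling and measurement as one gate. For $0<\theta<2\pi$, put $b=\cos(\theta/4)$ and $\delta=1-b^2$. Up to a global phase,

$$V=M_0\otimes|00\rangle+M_1\otimes|11\rangle,\qquad M_0=\operatorname{diag}(1,b),\quad M_1=\operatorname{diag}(0,\sqrt\delta),$$

where the last qubit is the environment. Here $H=0$ and $\|V'\|=1/4$, so (5.1) gives $K^2\le T/8$.

From a state $\xi$, the expected number of calls is $\operatorname{tr}(\Lambda\xi)$, where $\Lambda=I+\Gamma^\dagger M_0\Lambda M_0\Gamma$. Solving this $2\times2$ system gives

$$\operatorname{tr}\Lambda=\frac4\delta+\frac{\cos4\gamma-b}{4(1+b)p(1-p)}\le\frac4\delta+\frac{\delta}{4p(1-p)}.$$

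The quantum speedup occurs for $\theta=\Theta(p^{1/4})$, where we can take $T=O(p^{-1/2})$.

To tune $\theta$ to a fixed relative precision, one differentiates in $\log\theta$. For that parameter $K^2\le\theta^2T/8=O(1)$. Accuracy $\varepsilon$ then costs $O(\varepsilon^{-2})$ runs, or $O(p^{-1/2}\varepsilon^{-2})$ Grover iterations. A gradient step therefore keeps the quadratic speedup of the search.

In comparison, $\mathbb EN\ge1/\delta$. For $\pm1$ outputs, (1.1) shows that the estimator of [7] has variance $\Omega(\theta^2/\delta^2)=\Omega(p^{-1/2})$ for the same derivative as $p\to0$.

### 6.2 Dephased Rotations

Let each gate apply $e^{-i\theta Z/2}$ and then apply $Z$ with probability $q\in(0,1/4]$. This gate has type I, while its limit at $q=0$ has type III. Because the constants in Corollary 5.2 are universal, it describes the whole transition. We claim that

$$\tfrac1{24}\min\{kT,\sqrt{kT/q}\}\le K\le\min\{kT,\sqrt{kT/q}\}.$$

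We may take $\theta=0$, so that $V=\sqrt{1-q}\,I\otimes|0\rangle+\sqrt q\,Z\otimes|1\rangle$. For the upper bound, take either $h=0$ or $h=\frac{1-2q}{2\sqrt{q(1-q)}}Y$, where $Y$ is the Pauli matrix. The second choice gives $S_h=D$.

For the lower bound, note that $\Phi$, $D$ and $S_h$ all multiply matrices entrywise. Let $\iota(\Psi)$ be the imaginary part of the multiplier of $|0\rangle\langle1|$. Then $|\iota(D)|\ge1/2$ and $|\iota(S_h)|\le2\sqrt q\,\|hV\|$.

In (F1), take real vectors $\psi_0,\psi_1$ at angles $\pi/4\mp\beta/2$, and let $U$ be the rotation by $\beta$. The resulting functional has $\ell(\Phi)=1-2q\sin^2\beta$ and $\operatorname{Im}\ell(C)=\iota(C)\sin\beta$ for $C=D-S_h$. With $\sin^2\beta=\min\{1,1/(qT)\}$, inequality (4.2) gives

$$\kappa(C)\ge\tfrac13|\iota(C)|\min\{T,\sqrt{T/q}\}.$$

Either at least half of the gates have $\|h_jV\|\ge1/(8\sqrt q)$, or at least half have $|\iota(C_j)|\ge1/4$. Both cases give the claim.

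Thus dephasing that is built into the model begins to reduce the cost of gradients once $kTq$, the expected number of phase flips in a run of full length, exceeds a constant.

## A Detailed Proofs

### A.1 Proof of Lemma 3.2

Let $\mathcal T_j[\Psi]$ describe one step that calls gate $j$, with $\Psi$ in place of the gate. Put $\mathcal T=\sum_j\mathcal T_j[\Phi_j]$. Let $\mathcal O$ be the bounded functional that gives the contribution of halting at once. Then $f=\sum_n\mathcal O\mathcal T^n\rho_0$.

Markov's inequality gives $\operatorname{tr}\mathcal T^n\rho\le L/n$ for every state $\rho$. Since $\mathcal T$ is positive, $\|\mathcal T^{2L}\|\le1/2$ on Hermitian trace-class operators. Also, $\mathcal T$ is continuously differentiable in norm. Hence $f=\mathcal O(1-\mathcal T)^{-1}\rho_0$ near $\boldsymbol\theta$, and

$$\partial_jf=\mathcal O(1-\mathcal T)^{-1}\mathcal T_j[D_j](1-\mathcal T)^{-1}\rho_0 .$$

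With $\Psi$ in place of $D_j$, expanding the resolvents gives the sum $f_j[\Psi]$. It converges absolutely when $\Psi$ is completely positive. Every linear map is a linear combination of such maps. ∎

### A.2 Proof of Theorem 4.3

*Score run.* Paths have their original distribution. Weighting one call by its eigenvalue replaces that call by $S_{h_j}$. So coordinate $j$ has mean $f_j[S_{h_j}]$.

Given the classical history before a call to gate $j$, its register is in some state $\xi$. The eigenvalue has conditional second moment at most $\|h_jV_j\|^2$. Its conditional mean is $\tau_\xi(S_{h_j})=-\tau_\xi(C_j)$, whose modulus is at most $c_j/T_j$ by (4.3). Splitting the sum into a martingale and a drift bounds its second moment by

$$2\|h_jV_j\|^2\,\mathbb EN_j+2(c_j/T_j)^2\,\mathbb EN_j^2 .$$

We have $N_j^2=\sum_{a=1}^{N_j}(2(N_j-a)+1)$. Applying the budget after the $a$-th call gives $\mathbb EN_j^2\le(2T_j+1)T_j\le3T_j^2$. With $s^2=\sum_jT_j\|h_jV_j\|^2$, the result of the score run therefore has second moment at most $2s^2+6c^2$.

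*Complex-step run.* The original gates are used before and after the chosen window, and the window contains at most $L$ calls. So the expected number of calls is at most $3L$.

From the start of any window, under the original dynamics, the number of further completed windows is at most $N_j/T_j+\sum_lN_l/L$. Its mean is at most $2$, so it reaches $8$ with probability at most $1/4$. Window $i$ is thus reached with probability at most $4^{-\lfloor i/8\rfloor}$. Since $(1+1/T_j)^n\le e$, the second moment is at most

$$e^2c^2\sum_i\frac{4^{-\lfloor i/8\rfloor}}{\mu(i)}=256e^2c^2 .$$

For the mean, fix $j$, $i$ and a path with $n\ge1$. Let $F(z)$ be the contribution of this path when its $n$ selected calls are replaced by $\Phi_j+zC_j$. This is a real polynomial of degree at most $T_j$.

The block $\langle0|\cdot|1\rangle$ of the control qubit starts as $\rho_0/2$. At a selected call it evolves by $(\Phi_j+\omega C_j/c_j)/(1+1/T_j)$, and elsewhere it evolves as in the original program. Given $\omega$, the path therefore contributes $\operatorname{Re}(\bar\omega F(\omega/c_j))$ to the mean of $(1+1/T_j)^nxy$. The average over $\omega$ is $F'(0)/c_j$.

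Each call on a path lies in exactly one window. Summing over paths and windows shows that coordinate $j$ has mean $f_j[C_j]$.

*Combination.* By Lemma 3.2, $\mathbb EG_j=f_j[S_{h_j}]+f_j[C_j]=\partial_jf$. Finally,

$$\mathbb E\|G\|^2\le4s^2+(12+512e^2)c^2\le4000(s+c)^2=4000K^2 .\qquad∎$$

### A.3 Proof of Theorem 5.1

For one gate with budget $T$, define the compact convex sets of functionals

$$\mathcal B=\{\ell:\ \ell(\Phi)=1,\ \|\ell\|\le1+1/T\},\qquad
\mathcal Y=\Big\{\sum_{a\in\{\pm1,\pm i\}}a\,\ell_a:\ \ell_a\in\mathcal B\Big\}.$$

Every $\tau_\xi$ belongs to $\mathcal B$. Put $w(C)=\max_{Y\in\mathcal Y}\operatorname{Re}Y(C)$. This is the horizontal width plus the vertical width of the planar set $\{\ell(C):\ell\in\mathcal B\}$. So $w$ is convex and is unchanged by adding a multiple of $\Phi$ to $C$.

The conjugation $C^\sharp(\rho)=C(\rho^\dagger)^\dagger$ preserves the diamond norm and fixes $\Phi$. It reflects the planar set in the real axis, so $w(C^\sharp)=w(C)$.

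**Lemma A.1.** *If $\tau_\xi(C)=0$ for some state $\xi$, then $\kappa(C)\le Tw(C)$.*

*Proof.* The planar set contains $0$, so $|\ell(C)|\le w(C)$ on $\mathcal B$. Let $\ell'$ be any functional of norm $1$, with its phase chosen so that $a=\ell'(\Phi)\in[0,1]$. Put $s=1/(1+T(1-a))$.

The functional $s\ell'+(1-sa)\tau_\xi$ equals $1$ at $\Phi$ and has norm at most $1+s(1-a)\le1+1/T$. Hence $s|\ell'(C)|\le w(C)$. Whenever $|z|Tw(C)\le1$, it follows that

$$|\ell'(\Phi+zC)|\le a+\frac1{Ts}=1+\frac1T .\qquad∎$$

**Lemma A.2 (Dual Certificate).** *There are $Y_j\in\mathcal Y_j$, unit vectors $\psi_j\in R_j\otimes A_j$, and vectors $\alpha_j,\beta_j$ orthogonal to $\varphi_j=V_j\psi_j$ with the following properties. For every operator $h$ on $E_j$,*

$$Y_j(S_h)=\langle\alpha_j|h|\varphi_j\rangle+\langle\varphi_j|h|\beta_j\rangle .$$

*With $\lambda_j^2=T_j(\|\alpha_j\|^2+\|\beta_j\|^2)$,*

$$\sum_jT_j\operatorname{Re}Y_j(D_j)\ge K,\qquad\sum_j\lambda_j^2\le2 .$$

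*Proof.* For arbitrary, possibly non-Hermitian, operators $h_j$ and states $\xi_j$, put

$$\|h\|_\xi^2=\sum_jT_j\operatorname{tr}\big[\xi_jV_j^\dagger(h_j^\dagger h_j+h_jh_j^\dagger)V_j\big],$$

$$\mathcal L(h;\xi,Y)=\sqrt2\,\|h\|_\xi+\sum_jT_j\operatorname{Re}Y_j(D_j-S_{h_j}).$$

We first show that $\max_{\xi,Y}\mathcal L\ge K$ for every $h$. Let $g_j$ be the Hermitian part of $h_j$. Fix any states $\xi_j^0$ and put $g_j'=g_j-\tau_{\xi_j^0}(S_{g_j})I$. Then $\|g_j'V_j\|\le2\|g_jV_j\|$ and $h_j^\dagger h_j+h_jh_j^\dagger\ge2g_j^2$. Therefore

$$\Big(\sum_jT_j\|g_j'V_j\|^2\Big)^{1/2}\le\sqrt2\max_\xi\|h\|_\xi .$$

The map $D_j-S_{g_j}$ is the average of $D_j-S_{h_j}$ and its conjugate. Lemma A.1 gives

$$\kappa_j(D_j-S_{g_j'})\le T_jw_j(D_j-S_{g_j})\le T_jw_j(D_j-S_{h_j}).$$

Using the $g_j'$ in Definition 4.1 proves the claim.

The function $\mathcal L$ is continuous, convex in $h$, and concave in $(\xi,Y)$, which ranges over a compact convex set. By the minimax theorem [19], one pair $(\xi,Y)$ satisfies $\mathcal L(h;\xi,Y)\ge K$ for all $h$. Taking $h=0$ gives $\sum_jT_j\operatorname{Re}Y_j(D_j)\ge K$. Multiplying $h$ by large complex scalars gives

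$$\Big|\sum_jT_jY_j(S_{h_j})\Big|\le\sqrt2\,\|h\|_\xi .$$

Let $\psi_j$ purify $\xi_j$. Then $\|h\|_\xi$ is the Hilbert norm of the tuple of kets and bras $(\sqrt{T_j}\,h_j|\varphi_j\rangle,\ \sqrt{T_j}\,\langle\varphi_j|h_j)_j$, which is linear in $h$. The Riesz representation theorem gives $\alpha_j,\beta_j$ with the stated identity and norm bound.

Finally, $S_I=\Phi_j$ and $Y_j(\Phi_j)=0$, so $\langle\alpha_j|\varphi_j\rangle+\langle\varphi_j|\beta_j\rangle=0$. Removing the components of $\alpha_j$ and $\beta_j$ along $\varphi_j$ therefore preserves the identity. ∎

**Lemma A.3 (An Experiment Hidden from the Environment).** *For each $j$ there are a unit vector $\Xi_j$ on a reference system and $T_j$ gate inputs, and an observable $O_j$ of norm $1$ on the reference system and the gate outputs, with the following properties. Let $\Omega_j=V_j^{\otimes T_j}\Xi_j$, and let $\rho_j(\theta_j)$ be the output state after the environments are discarded.*

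1. *The derivatives $d_j=\partial_j\operatorname{tr}(O_j\rho_j)$ are nonnegative and satisfy $\sum_jd_j\ge K/27$.*
2. *For every Hermitian $g$ on $E_j^{\otimes T_j}$ with $\|g\|\le1$,*
$$|\langle\Omega_j|O_j\otimes g|\Omega_j\rangle|\le\tfrac27\lambda_j\|g\Omega_j\|+\tfrac1{49}\lambda_j^2 .$$

*Proof.* Drop the index $j$. Write $Y=\sum_aa\ell_a$, and let $\xi$ be the input marginal of $\psi$. Let $z$ be a uniform $(T+2)$-th root of unity, and define

$$\ell^{(z)}=\tfrac14\sum_a\big(1+\operatorname{Re}(\bar za)\big)\ell_a\in\mathcal B,\qquad \tilde\ell_z=\tfrac12\big(\ell^{(z)}+\tau_\xi\big).$$

For functionals $\ell_*$ and $Y'$ that do not depend on $z$, we have

$$\tilde\ell_z=\ell_*+\tfrac1{16}(\bar zY+zY').\tag{A.1}$$

*Construction.* By (F1), the dual unit ball is the convex hull of the functionals displayed there. A convex combination has the same form, using a direct sum of reference spaces. Hence

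$$\ell^{(z)}(\Psi)=(1+1/T)\operatorname{tr}\big[U_z(\mathrm{id}\otimes\Psi)(|\psi_{z,0}\rangle\langle\psi_{z,1}|)\big]$$

for unit vectors $\psi_{z,0},\psi_{z,1}$ and a unitary $U_z$. Add two more sectors to the reference space, and put

$$v_{z,b}=\sqrt{\tfrac{1+1/T}{2}}\;\psi_{z,b}\oplus\tfrac12\psi\oplus\tfrac12\psi\quad(b=0,1),\qquad\tilde U_z=U_z\oplus I\oplus I .$$

Then $\tilde\ell_z(\Psi)=\operatorname{tr}[\tilde U_z(\mathrm{id}\otimes\Psi)(|v_{z,0}\rangle\langle v_{z,1}|)]$. Each $v_{z,b}$ has squared norm $r=1+1/(2T)$. Define

$$\Xi=\frac1{\sqrt{2(T+2)r^T}}\sum_{z,b}|z\rangle|b\rangle\,v_{z,b}^{\otimes T},\qquad
O=\sum_z|z\rangle\langle z|\otimes\big(z|1\rangle\langle0|\otimes\tilde U_z^{\otimes T}+\text{h.c.}\big).$$

*Part 1.* At a parameter value $\theta'$,

$$\operatorname{tr}(O\rho(\theta'))=r^{-T}\operatorname{Re}\mathbb E_z\big[z\,\tilde\ell_z(\Phi(\theta'))^T\big].$$

We have $\tilde\ell_z(\Phi)=1$ and $\mathbb Ez=\mathbb Ez^2=0$. By (A.1), the derivative at the working point is $T\operatorname{Re}Y(D)/(16r^T)$. If it is negative, replace $O$ by $-O$. Since $16r^T\le16\sqrt e<27$, Lemma A.2 gives part 1.

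*Part 2.* Put $a_z=\tilde U_z^\dagger Vv_{z,1}$ and $b_z=Vv_{z,0}$, so that $\tilde\ell_z(S_h)=\langle a_z|h|b_z\rangle$. Both vectors equal $\varphi/2$ in each of the two added sectors. Define

$$a_z'=a_z-\tfrac z8(0\oplus\alpha\oplus0),\qquad b_z'=b_z-\tfrac{\bar z}8(0\oplus0\oplus\beta).$$

The two corrections lie in different sectors, so they produce no cross term. Lemma A.2 and (A.1) give

$$\langle a_z'|h|b_z'\rangle=\tilde\ell_z(S_h)-\tfrac{\bar z}{16}Y(S_h)=\big(\ell_*+\tfrac z{16}Y'\big)(S_h).\tag{A.2}$$

Write $\mathbf a_z=r^{-T/2}a_z^{\otimes T}$, and define $\mathbf b_z,\mathbf a_z',\mathbf b_z'$ in the same way. By (A.2), $\langle\mathbf a_z'|g|\mathbf b_z'\rangle$ is a polynomial in $z$ of degree at most $T$. This holds for product operators $g$, and hence for all $g$ by linearity. Therefore

$$\mathbb E_z\big[z\langle\mathbf a_z'|g|\mathbf b_z'\rangle\big]=0.\tag{A.3}$$

Since $\alpha\perp\varphi$, the vector $a_z'-a_z$ is orthogonal to $a_z$. Using $\lambda^2\le2$, we obtain

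$$\|\mathbf a_z'-\mathbf a_z\|^2=\Big(1+\frac{\|\alpha\|^2}{64r}\Big)^T-1\le e^{\lambda^2/64}-1\le\frac{\lambda^2}{49}.$$

The same bound holds for $\mathbf b_z'-\mathbf b_z$. Consequently,

$$\big|\langle\mathbf a_z|g|\mathbf b_z\rangle-\langle\mathbf a_z'|g|\mathbf b_z'\rangle\big|\le\tfrac\lambda7\big(\|g\mathbf a_z\|+\|g\mathbf b_z\|\big)+\tfrac{\lambda^2}{49}.\tag{A.4}$$

By construction,

$$\langle\Omega|O\otimes g|\Omega\rangle=\pm\operatorname{Re}\mathbb E_z\big[z\langle\mathbf a_z|g|\mathbf b_z\rangle\big],\qquad\|g\Omega\|^2=\tfrac12\mathbb E_z\big(\|g\mathbf a_z\|^2+\|g\mathbf b_z\|^2\big).$$

Part 2 follows from (A.3), (A.4) and the Cauchy–Schwarz inequality. ∎

**Lemma A.4 (Detectors).** *There are operators $0\le X_j\le I$ such that $\sum_j(1-\operatorname{tr}X_j\rho_j)\le1/3$ and, for all real $s,t$,*

$$\big\|sX_j+tO_j/\sqrt5\big\|\le\sqrt{s^2+t^2}.$$

*Proof.* Drop the index $j$. Take any finite decomposition $\rho=\sum_xp_x\rho_x$ into states. Put $o_x=\operatorname{tr}O\rho_x$ and $v=\sum_xp_xo_x^2$. Let $\{M_x\}$ be the POVM from (F3), and put $g=\sum_xo_xM_x$.

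Then $\|g\|\le1$ and $\langle\Omega|O\otimes g|\Omega\rangle=v$. Also $g^2\le\sum_xo_x^2M_x$, so $\|g\Omega\|^2\le v$. Lemma A.3 gives $v\le\frac27\lambda\sqrt v+\frac1{49}\lambda^2$. Hence

$$v\le\frac{(1+\sqrt2)^2}{49}\lambda^2\le\frac{\lambda^2}8 .$$

Thus the concave envelope of $\sigma\mapsto(\operatorname{tr}O\sigma)^2$ is at most $\lambda^2/8$ at $\rho$. The concave envelope of a continuous function on a finite-dimensional compact convex set is the infimum of its affine majorants. So there is a Hermitian $Q$ with

$$\operatorname{tr}Q\sigma\ge(\operatorname{tr}O\sigma)^2\ \text{ for all states }\sigma,\qquad\operatorname{tr}Q\rho\le\frac{\lambda^2}8+\frac1{12k}.$$

In particular $Q\ge0$. Put $\tilde Q=\min(Q,I)$ and $X=I-\tilde Q$. The first assertion follows from $\sum_j\lambda_j^2\le2$.

For the second, split a unit vector as $\chi=\chi_0+\chi_1$ along the spectral subspaces $Q\le1$ and $Q>1$. Put

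$$q=\langle\chi|\tilde Q|\chi\rangle=\langle\chi_0|Q|\chi_0\rangle+\|\chi_1\|^2\in[0,1].$$

Then

$$|\langle\chi|O|\chi\rangle|\le\langle\chi_0|Q|\chi_0\rangle^{1/2}+2\|\chi_1\|\le\sqrt{5q}.$$

Hence $\langle\chi|X|\chi\rangle^2+\langle\chi|O|\chi\rangle^2/5\le(1-q)^2+q\le1$, which gives the norm bound. ∎

*Proof of Theorem 5.1.* On the tensor product of the $k$ experiments, define

$$Z_j=X_1\otimes\cdots\otimes X_{j-1}\otimes\frac{O_j}{\sqrt5}\otimes I\otimes\cdots\otimes I,\qquad Z(u)=\sum_ju_jZ_j\quad(u\in\mathbb R^k).$$

We claim that $\|Z(u)\|\le\|u\|$. Write $Z(u)=u_1(O_1/\sqrt5)\otimes I+X_1\otimes Z'$. By induction, $\|Z'\|^2\le\sum_{j\ge2}u_j^2$. Applying Lemma A.4 on each eigenspace of $Z'$ proves the claim.

*The programs.* For $\|u\|\le1/2$, the program $P_u$ prepares $\bigotimes_j\Xi_j$ and calls gate $j$ on each of its $T_j$ inputs. It then outputs $y=\pm1$ using the POVM $(I\pm Z(u))/2$. This program has budget $\mathbf T$. Its gradient is $Ju$, where $J_{ij}=\partial_i\operatorname{tr}(Z_j\bigotimes_l\rho_l)$. Lemmas A.3 and A.4 give

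$$\operatorname{tr}J=\sum_j\frac{d_j}{\sqrt5}\prod_{l<j}\operatorname{tr}(X_l\rho_l)\ge\frac23\cdot\frac K{27\sqrt5}\ge\frac K{100}.\tag{A.5}$$

*Information in one run.* Fix a scheme and condition on its earlier runs. Nothing before the final measurement depends on $u$. The classical record $(y,x)$ of the present run therefore has probability $\frac12\operatorname{tr}[(I+yZ(u))\sigma_{y,x}]$. Here the operators $\sigma_{y,x}\ge0$ do not depend on $u$, and $\sum_x\operatorname{tr}\sigma_{y,x}=1$ for each $y$.

Since $\|Z(u)\|\le\|u\|$, this probability has the form

$$q(y,x)\big(1+\langle u,v_{y,x}\rangle\big),$$

where $q$ is a probability distribution and $\|v_{y,x}\|\le1$. The gradient of its logarithm has mean $0$ and second moment at most $1/(1-\|u\|)$.

Let $p_u$ be the distribution of the record of all $m$ runs. The contributions of the runs to $\nabla\log p_u$ are martingale differences, so

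$$\mathbb E_u\|\nabla\log p_u\|^2\le\frac m{1-\|u\|}.\tag{A.6}$$

We may assume $\mathbb E_0\|G\|^2<\infty$, since otherwise $P_0$ proves the theorem. The ratio $p_u/p_0$ and its gradient are uniformly bounded, which justifies the differentiations below.

*Unbiased schemes.* Differentiating $\mathbb E_uG=Ju$ at $u=0$ gives $\operatorname{tr}J=\mathbb E_0\langle G,\nabla\log p_0\rangle$. The program $P_0$ has gradient $0$. By Cauchy–Schwarz, (A.5) and (A.6), its mean squared error is at least $10^{-4}K^2/m$.

*General schemes.* We use the van Trees argument. Put $b=1/(2\sqrt k)$, and draw $u\in[-b,b]^k$ with density $\nu(u)=\prod_jb^{-1}\cos^2(\pi u_j/2b)$. Then $\|u\|\le1/2$ and $\mathbb E\|\nabla\log\nu\|^2=4\pi^2k^2\le40k^2$. Integration by parts gives

$$\operatorname{tr}J=\mathbb E\big\langle G-Ju,\ \nabla\log\nu+\nabla\log p_u\big\rangle .$$

The two logarithmic gradients are uncorrelated. By Cauchy–Schwarz and (A.6),

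$$(\operatorname{tr}J)^2\le(2m+40k^2)\,\mathbb E\|G-Ju\|^2 .$$

Together with (A.5), this shows that some $P_u$ has the stated error. ∎

### A.4 Proof of Theorem 5.3

*Upper bounds.* For type I, choosing $S_h=D$ gives $K\le\sqrt{kT}\|hV\|$. For any gate, choosing $h=0$ gives $K\le k\kappa(D)\le kT\|D\|_\diamond$.

Suppose $H=V^\dagger h_0V$, and put $W=V'+ih_0V$. Then $V^\dagger W=0$ and

$$(\Phi+zD)(\rho)=\operatorname{tr}_E\big[(V+zW)\rho(V+\bar zW)^\dagger\big]-z^2\operatorname{tr}_E[W\rho W^\dagger].$$

By (F2), $\|\Phi+zD\|_\diamond\le1+2|z|^2\|W\|^2$. This proves (5.1), and it gives $K=O(k\sqrt T)$ for type II.

*Lower bounds for types I and II.* Let $C$ preserve Hermiticity. By (F1), choose a state $\psi$ and a Hermitian unitary $U$ with $\operatorname{tr}[UC(\psi)]=\|C\|_\diamond$. Put $a=\operatorname{tr}[U\Phi(\psi)]$. The functional

$$\ell(\Psi)=\operatorname{tr}\Big[\Big(I+\frac{i(U-a)}{\sqrt{2T}}\Big)\Psi(\psi)\Big]$$

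belongs to $\mathcal B$, so (4.2) gives $|\ell(C)|\le3\kappa(C)/T$. Taking imaginary parts and using (4.3), we get

$$\kappa(C)\ge\tfrac16\sqrt T\,\|C\|_\diamond .$$

For any choice of the $h_j$, put $x_j=\|h_jV\|$ and $x_j'=\|D-S_{h_j}\|_\diamond$. The objective in Definition 4.1 is at least $\sqrt T(\|x\|_2+\|x'\|_1/6)$. By (F2), $x_j+x_j'\ge\|D\|_\diamond$, so $K\ge\sqrt{kT}\|D\|_\diamond/6$.

If the gate is not of type I, every $x_j'$ is at least the positive distance from $D$ to the subspace $\{S_h:h=h^\dagger\}$. Then $K=\Omega(k\sqrt T)$.

*Lower bound for type III.* The component of $H$ orthogonal to the Kraus span is nonzero. It is traceless because the span contains $I$. So it is a positive multiple of $\xi_0-\xi_1$ for two states $\xi_0,\xi_1$. We have $\gamma=\operatorname{tr}H(\xi_0-\xi_1)>0$, and the two states produce the same state on $E$.

Let $\psi_0,\psi_1$ purify them. Then $UV\psi_0=V\psi_1$ for some unitary $U$ on $R\otimes B$. The corresponding functional from (F1) satisfies

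$$\ell(\Phi)=1,\qquad\ell(S_h)=\langle\psi_1|V^\dagger hV|\psi_1\rangle\in\mathbb R,$$

$$\ell(D)=\langle\psi_0|V^\dagger V'|\psi_0\rangle+\langle\psi_1|V'^\dagger V|\psi_1\rangle=-i\gamma .$$

By (4.2), $\kappa(D-S_h)\ge T\gamma$ for every Hermitian $h$. Hence $K\ge kT\gamma$. ∎
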